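\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Typ}{\mathcal{T}}
\newcommand{\Exp}{\mathrm{Exp}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\textbf{The Forensic Ladder under Cropping}\\[0.4em]
\Large One Inequality for Distortion-Free Watermarks on Stationary Ergodic Sources}
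\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A watermark is expected to support detection, attribution and payload extraction, usually from an
excerpt whose place in the original text is unknown. Each task has been priced on its own. We determine,
to first order, what it costs for one watermark to do all of them.

Take a distortion-free watermark on $n$ tokens of a stationary ergodic source with finite alphabet and
entropy rate $h>0$. Let its divergence from the source, given key and secrets, average at most
$\Delta\le h$ per token. We want detection with false-positive probability $e^{-r_0}$ from excerpts of
$w_0$ tokens, and recovery of independent secrets of $r_j$ nats from excerpts of $w_j$ tokens, where
$w_0\le w_1\le\dots\le w_J$. Let all $r_j$ and $w_j$ grow in proportion, with $w_J=o(n)$ and
$\log n=O(w_0)$. Then, up to the boundary case, vanishing error is possible if and only if
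\[
 \sum_{j=0}^{J}\frac{r_j}{w_j-(\log n)/h}\;\le\;\Delta
\]
with all denominators positive. The converse also covers computationally undetectable schemes. The
construction is exactly distortion-free for every language model, and its decoders need neither the model
nor the prompt.

In the same regime we characterize all limiting information profiles of an excerpt. For one sufficiently
large secret, a profile exists exactly when it vanishes on the first $(\log n)/h$ tokens and its total
rise is at most $\Delta$. This gives the exact price of keeping short excerpts detectable but, to first
order, anonymous to the key holder.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider three readers of one machine-written document. A moderator is shown a few sentences and must
decide whether a model wrote them. An investigator has a paragraph and wants the account that requested
it. An auditor has a page and wants the session record hidden in it. None of them knows where in the
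document the excerpt was taken. The provider had one pass of the sampler in which to serve all three.

\citet{li2026forensics} arrange such questions into a \emph{forensic ladder} and price its rungs.
Attribution among $N$ users takes $(1+o(1))\log N/h$ tokens for a distortion-free mark read in exact
alignment with its key, and $\Omega(\log N/\Delta)$ tokens under a divergence budget $\Delta$.
Attribution and extraction, read from the same whole text, share a budget known up to a constant factor.
Detection is a separate baseline, and cropping enters through a separate lower bound. These results do not
say whether the three readers can each be served at their own price. We show that they cannot, and we
find the exact trade-off.

\paragraph{One inequality.} Let rung $0$ be detection with false-positive probability $e^{-r_0}$, and
let rung $j\ge1$ be recovery of a secret of $r_j$ nats. Rung $j$ must work from $w_j$ consecutive tokens
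at a random unknown offset, with $w_0\le\dots\le w_J$. For distortion-free marks on a stationary ergodic
source, in the asymptotic regime of Section~\ref{sec:model}, the achievable ladders are described by
\begin{equation}\label{eq:intro}
 \sum_{j=0}^J\frac{r_j}{w_j-k}\le\Delta,\qquad k=\frac{\log n}{h}<w_0 .
\end{equation}
Every excerpt loses $k$ tokens, which we call the \emph{toll}. A natural text of length $n$ already
displays nearly all the variety that the source has at length $k$, so a key cannot narrow such excerpts
down. Beyond the toll, rung $j$ takes $r_j/(w_j-k)$ nats from every token of the text, and no longer
excerpt can reuse them. A single rung costs $(\log n)/h+r/\Delta$ tokens, so the entropy rate and the
divergence budget appear in the same formula.

\paragraph{Contributions.} Apart from the second item, all results concern stationary ergodic sources
and are first-order statements in the regime of Section~\ref{sec:model}.
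\begin{itemize}[leftmargin=1.6em]
\item \textbf{The joint region (Theorem~\ref{thm:ladder}).} Inequality \eqref{eq:intro} is necessary, and
its strict form is sufficient, with no mixing hypothesis. Necessity holds even for schemes that only fool
polynomial-size tests. Sufficiency survives a small constant fraction of adversarial edits
(Corollary~\ref{cor:robust}).
\item \textbf{A sampler for every model (Theorem~\ref{thm:sampler}).} We key each block of tokens by the
shortest suffix of the text that has not occurred before. For any model the output law is exact. The
evidence in an excerpt is at least a chosen fraction of its surprisal minus $\log n$, up to an explicit
error term. The sampler needs to look one block ahead.
\item \textbf{All information profiles (Theorem~\ref{thm:profiles}).} \citet{li2026forensics} constrain
their information profile through its mass, height and support. For excerpts we find the complete set of
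constraints, and the budget turns out to limit the profile's \emph{total rise}. The window in which a text
is detectable but unattributable can then be designed, at an exact price (Corollary~\ref{cor:anon}).
\item \textbf{Two design choices (Section~\ref{sec:design}).} A mark whose shortest excerpts reveal their
own offset obeys a more restrictive inequality. A stateless server that must keep $m$ short texts jointly
natural obeys \eqref{eq:intro} with $k=2(\log m)/h$.
\end{itemize}

\paragraph{What is imported and what is new.} Sums of the form $\sum_j r_j/w_j$ go back to priority
encoding transmission \citep{albanese1996} and multilevel diversity coding \citep{yeung1999}, where the
decoder knows which packets it holds and no source has to be imitated. The convexity we use is the
sliding-window entropy inequality \citep{jiang2014}. The scale $(\log n)/h$ comes from the work of
\citet{wyner1989} and \citet{ornstein1990,ornstein1993}; we reprove the two forms we need. Sampling by a
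context-seeded exponential race is due to \citet{aaronson2023}, and masking a secret with private
randomness is the idea of ramp schemes \citep{blakley1984}. To our knowledge the following are new: the
region \eqref{eq:intro}, including the place of detection and of the toll in it; the sampler and score that
attain it; and the characterization of profiles.

\paragraph{Why this question.} Providers now set an explicit limit on the sampling entropy that a
watermark may remove \citep{li2026textgrain}, and that limit plays the role of $\Delta$. Requirements on
detection and on tracing tend to be written separately. By \eqref{eq:intro}, two requirements that are
each feasible can be infeasible together.

\paragraph{Organization.} Section~\ref{sec:model} gives the model and Section~\ref{sec:results} the
results. Section~\ref{sec:applied} applies them to existing designs. Related work, open problems and
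limitations follow in Sections~\ref{sec:related} and~\ref{sec:discussion}. Complete proofs are in
Appendix~\ref{app:proofs}.

\section{Model: the ladder on excerpts}\label{sec:model}

\paragraph{Carrier, key, secrets.} The alphabet $\Sigma$ has fixed finite size $q$. Unless stated
otherwise the source $p$ is stationary and ergodic with entropy rate $h>0$, and $p_w$ is the law of $w$
consecutive tokens. A scheme has a key $K$, which includes any registry of user keys. It has secrets
$S=(S_1,\dots,S_J)$, which are uniform bit strings independent of each other and of $K$. It produces
$X\in\Sigma^n$ from $K$, $S$ and private randomness. Logarithms are natural, and $x_+=\max(x,0)$.

\begin{assumption}[Quality]\label{asm:quality}
The scheme is \emph{distortion-free}: $X\sim p_n$. It has \emph{budget} $\Delta\in(0,h]$:
\[
 \E\,\KL\big(P_{X\mid K,S}\,\|\,p_n\big)\le\Delta n+o(n).
\]
\end{assumption}

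For a distortion-free scheme the left side equals $I(K,S;X)$. It is at most $H(X)=hn+o(n)$, so the
choice $\Delta=h$ imposes no restriction.

\paragraph{Excerpts.} Let $T$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. The
excerpt of length $w$ is $Y_w=(X_{T+1},\dots,X_{T+w})$, with indices modulo $n$. It wraps around with
probability less than $w/n$, which will tend to zero.

\paragraph{The regime.} A scale parameter $L$ tends to infinity while $p$, $\Delta$ and $J\ge0$ stay
fixed, and
\[
 n/L\to\infty,\qquad \log n=aL+o(L),\qquad w_j=\omega_jL+o(L),\qquad r_j=\rho_jL+o(L).
\]
Here $a\ge0$, $\rho_j>0$, $0<\omega_0\le\dots\le\omega_J$, and $r_j=H(S_j)$ for $j\ge1$. The scaled toll
is $\kappa=a/h$.

\begin{definition}[Achievable ladder]\label{def:ladder}
The ladder $(\rho_j,\omega_j)_{j=0}^J$ is \emph{achievable} if there are schemes satisfying
Assumption~\ref{asm:quality}, with decoders that see $K$ and an excerpt but not $T$ or $S$, such that:
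\begin{itemize}[leftmargin=1.6em]
\item \textbf{Rung 0.} The detector accepts $Y_{w_0}$ with probability $1-o(1)$. It accepts a sample of
$p_{w_0}$ independent of $K$ with probability at most $e^{-r_0}$.
\item \textbf{Rung $j\ge1$.} Decoder $j$ recovers $S_j$ from $Y_{w_j}$ with probability $1-o(1)$.
\end{itemize}
\end{definition}

Attribution among $N$ users has $r_j=\log N$, and an $\ell$-bit payload has $r_j=\ell\log2$. Any coins of
the decoders are counted as part of $K$. Rung $0$ may be omitted, which we encode as $\rho_0=0$ and
$\omega_0=\omega_1$.

\subsection{The excerpt profile}

For $0\le j\le J$ and $0\le w\le n$ define
\[
 G_j(w)=hw-H(Y_w\mid K,S_1,\dots,S_j).
\]
For $w=O(L)$ we have $H(Y_w)=hw+o(L)$, so $G_j(w)=I(K,S_{\le j};Y_w)+o(L)$. Thus $G_0$ measures the
evidence available to a detector, and $G_j-G_{j-1}=I(S_j;Y_w\mid K,S_{<j})$. For $J=1$ the increments of
$G_1-G_0$ are $I(S;X_{T+w+1}\mid Y_w,K)$. This is the information profile of \citet{li2026forensics},
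started at an unknown position.

The increments of $G_j$ lie in $[h-\log q,h]$. Hence every sequence of schemes has a subsequence along
which $G_j(\lfloor\omega L\rfloor)/L$ converges for all $j$, uniformly on bounded sets of $\omega\ge0$. We
call the limits $g_0,\dots,g_J$ \emph{limit curves}. They are Lipschitz. Primes denote right derivatives.

\begin{definition}[Admissible curves]\label{def:adm}
Functions $g_0,\dots,g_J$ on $[0,\infty)$ are \emph{admissible} if they are convex, vanish on
$[0,\kappa]$, and satisfy $0\le g_0'\le g_1'\le\dots\le g_J'\le\Delta$.
\end{definition}

\begin{proposition}[Constraints on the profile]\label{prop:adm}
Under Assumption~\ref{asm:quality}, every tuple of limit curves is admissible.
\end{proposition}

\subsection{Useful tools}

\begin{fact}[Equipartition; \citealp{cover2006}]\label{fact:smb}
For stationary ergodic $p$, $H(X_t\mid X_{<t})\downarrow h$, and $-\frac1w\log p_w(X_{1:w})\to h$ in
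probability. In particular $hw\le H(p_w)\le hw+o(w)$. There are \emph{typical sets}
$\Typ_w=\{y:p_w(y)\ge e^{-hw-o(w)}\}$ with $p_w(\Typ_w)\to1$ and $|\Typ_w|\le e^{hw+o(w)}$.
\end{fact}

\begin{fact}[Exponential race]\label{fact:race}
Let $\pi$ be a law on a finite set and let the $E_x$ be independent $\Exp(1)$ variables. Then
$x^*=\argmin_xE_x/\pi(x)$ has law $\pi$. The winning time $E_{x^*}/\pi(x^*)$ is $\Exp(1)$ and independent
of $x^*$.
\end{fact}

\begin{fact}[Fano's inequality for lists]\label{fact:list}
Let $U$ take $e^{O(L)}$ values, and let $A$ be a set determined by a random variable $\Xi$. If
$\Pr[U\in A]\to1$, then $H(U\mid\Xi)\le\log\E|A|+o(L)$.
\end{fact}

For the last fact, condition on whether $U\in A$ to get
$H(U\mid\Xi)\le\log2+\E\log(1+|A|)+o(1)\cdot O(L)$. Then apply Jensen's inequality and $\E|A|\ge1-o(1)$.

\section{Results}\label{sec:results}

\subsection{The ladder inequality}

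\begin{theorem}[The joint region]\label{thm:ladder}
Let $p$ be stationary ergodic with $h>0$, and let $\Delta\in(0,h]$. In the regime of
Section~\ref{sec:model}:
\begin{enumerate}[label=(\alph*)]
\item \textbf{(Converse.)} Every achievable ladder has $\omega_0>\kappa$ and
\begin{equation}\label{eq:ladder}
 \sum_{j=0}^J\frac{\rho_j}{\omega_j-\kappa}\le\Delta .
\end{equation}
\item \textbf{(Achievability.)} Every ladder with $\omega_0>\kappa$ and strict inequality in
\eqref{eq:ladder} is achievable. The scheme has $X\sim p_n$ for each value of $S$. Its errors vanish
uniformly over the non-wrapping offsets, its false-positive bound holds for every fixed string, and its
decoders do not use $p$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Detection forces $g_0(\omega_0)\ge\rho_0$, and decoding forces
$g_j(\omega_j)=g_{j-1}(\omega_j)+\rho_j$. By Proposition~\ref{prop:adm} the slope of the chord of $g_j$
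from $(\kappa,0)$ is nondecreasing and at most $\Delta$. Rung $j$ raises that slope by
$\rho_j/(\omega_j-\kappa)$. For (b), give each rung a share of the blocks in the sampler of
Definition~\ref{def:sampler}.
\end{proof}

Suppose rung $j$ is allowed $c_j$ times the net length $r_j/\Delta$ that it would need alone. Then
\eqref{eq:ladder} reads $\sum_j1/c_j\le1$. In particular, as $\omega_0$ approaches the shortest length at
which detection is possible, the length needed for attribution diverges.

Both halves of the theorem hold under weaker hypotheses.

\begin{corollary}[Bounded observers; edits]\label{cor:robust}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Theorem~\ref{thm:ladder}(a) remains true if, in place of $X\sim p_n$, every test of size
$\mathrm{poly}(n)$ with oracle access to the probabilities of $p$ has advantage $o(1)$ in telling $X$ from
$p_n$. For $\Delta=h$ no budget need be assumed.
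\item For each ladder as in Theorem~\ref{thm:ladder}(b) there is $\eps>0$ such that it remains achievable
when an adversary who knows $K$ and $S$ makes up to $\eps L$ insertions, deletions and substitutions in
the excerpt.
\end{enumerate}
\end{corollary}

\subsection{A sampler for every model}

Call a suffix of a string $z_{1:t}$ \emph{new} if it does not occur in $z_{1:t-1}$. For $t\ge1$ the whole
string is new.

\begin{definition}[New-suffix sampler and score]\label{def:sampler}
Let $p$ be any law on $\Sigma^n$ and $b$ a block length. Fix finitely many \emph{layers} $i$ with weights
$\theta_i\ge0$ and $\theta=\sum_i\theta_i\le1$. Each layer has a finite set of \emph{labels}, one of which,
$v_i$, is to be embedded. The key is a table of independent $\Exp(1)$ variables $E(i,v,c,x)$, indexed by a
layer, a label, a string $c$ of length at most $n$, and a block $x\in\Sigma^b$.

At each $t=0,b,2b,\dots$ let the \emph{context} $c_t$ be the shortest new suffix of $X_{1:t}$, with $c_0$
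empty. Privately choose layer $\Lambda_t=i$ with probability $\theta_i$, and output
\[
 X_{t+1:t+b}=\argmin_{x\in\Sigma^b}\frac{E(i,v_i,c_t,x)}{p(x\mid X_{1:t})}.
\]
With the remaining probability $1-\theta$ choose no layer and sample the block from $p$ privately. A final
incomplete block is also sampled privately.

For $y\in\Sigma^w$ let $\mathcal C_u(y)$ be the set of new suffixes of $y_{1:u}$. The \emph{score} of label
$v$ in layer $i$ is
\[
 Z_{i,v}(y)=\frac1b\sum_{\phi=0}^{b-1}\ \prod_{\substack{1\le u\le w-b\\ u\equiv\phi\ (\mathrm{mod}\ b)}}
 \Bigg(\frac12+\frac1{2wb}\sum_{c\in\mathcal C_u(y)}E(i,v,c,y_{u+1:u+b})^{-(1-1/b)}\Bigg).
\]
\end{definition}

The score averages over what the decoder does not know: the block boundaries, the layer of each block, and
the length of each context.

\begin{theorem}[Evidence in an excerpt; non-asymptotic]\label{thm:sampler}
For every law $p$ on $\Sigma^n$ and every choice of embedded labels:
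\begin{enumerate}[label=(\roman*)]
\item \textbf{(Quality.)} $X\sim p$. If the embedded labels $V$ are random and independent of $K$, then
$I(K,V;X_t\mid X_{<t})\le\theta H(X_t\mid X_{<t})$ for all $t$.
\item \textbf{(Soundness.)} $\E Z_{i,v}(y)\le1$ for every fixed $y$. If $v\ne v_i$, the function $Z_{i,v}$
is independent of $X$.
\item \textbf{(Completeness.)} Fix a layer $i$, a length $w\ge1$, an offset $0\le t\le n-w$ and
$\delta\in(0,1)$. Let $\imath=-\log p(X_{t+1:t+w}\mid X_{1:t})$. With probability at least $1-4\delta$,
\[
 \log Z_{i,v_i}(X_{t+1:t+w})\ \ge\ \theta_i\,(\imath-\log n)_+-\xi ,
\]
where $B=b\log q+\log(w/\delta)$ and
\[
 \xi=2B+2\log\tfrac1\delta+B\sqrt{\tfrac wb\log\tfrac1\delta}+\tfrac wb\big(\tfrac Bb+\log(2wb)\big)+\log b .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Contexts never repeat, so every race uses fresh variables and the output law is exact. Once the excerpt
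has accumulated $\log(n/\delta)$ nats of surprisal, it is unlikely to match any of the earlier positions.
From then on all contexts lie inside the excerpt. Each later block of layer $i$ has a table entry about as
small as the block's probability, and so contributes about its surprisal to $\log Z$.
\end{proof}

For $w=\Theta(L)$, $\delta=1/L$ and $b=\lceil L^{1/3}\rceil$ we get $\xi=O(L^{2/3}\log L)$. Taking
$b=\lceil C\log L\rceil$ gives $\xi=O(L/C)+o(L)$. For a large constant $C$ this suffices for
Theorem~\ref{thm:ladder}(b), and it needs only $\mathrm{poly}(L)$ model evaluations per block.

\subsection{Which profiles exist}

\begin{theorem}[Characterization of profiles]\label{thm:profiles}
In the setting of Theorem~\ref{thm:ladder}, functions $g_0,\dots,g_J$ are the limit curves of some sequence
of schemes satisfying Assumption~\ref{asm:quality} if and only if they are admissible and
$g_j-g_{j-1}\le\rho_j$ for $1\le j\le J$.
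\end{theorem}

\begin{proof}[Proof sketch]
A layer whose label has $\gamma L$ nats unknown to an observer adds the hinge
$(\theta_ih(\omega-\kappa)-\gamma)_+$ to that observer's curve. Admissible curves are integrals of nested
hinges. We place the hinges by filling the labels with pieces of the secrets and with private randomness.
\end{proof}

Extend a function $\nu$ on $[0,\infty)$ by zero to the negative axis. Its \emph{total rise} is the supremum
of $\sum_l(\nu(x_{l+1})-\nu(x_l))_+$ over finite increasing sequences $(x_l)$. Its total fall is defined in
the same way.

\begin{corollary}[The budget limits total rise]\label{cor:rise}
Let $J=1$. A right-continuous $\nu\ge0$ with $\int\nu\le\rho_1$ is the limiting profile $(g_1-g_0)'$ of
some sequence of schemes satisfying Assumption~\ref{asm:quality} if and only if $\nu=0$ on $[0,\kappa)$
and the total rise of $\nu$ is at most $\Delta$. In that case $g_0'(\omega)$ is at least the total fall of
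$\nu$ up to $\omega$.
\end{corollary}

For example, a profile with two separated bumps of height $\Delta$ respects the cap $\nu\le\Delta$, yet no
scheme has it. The last sentence of the corollary explains where the budget goes. Once further tokens stop
revealing the secret, they repeat it, and the repetition is evidence for the detector.

\begin{corollary}[Detectable but anonymous]\label{cor:anon}
Let $J=1$, $\omega_0>\kappa$ and $\kappa\le\omega_*<\omega_1$. Add to Definition~\ref{def:ladder} the
requirement $I(S_1;Y_{\lfloor\omega_*L\rfloor}\mid K)=o(L)$. Then
\[
 \frac{\rho_0}{\omega_0-\kappa}+\frac{\rho_1}{\omega_1-\omega_*}\le\Delta
\]
is necessary for achievability, and its strict form is sufficient.
\end{corollary}

This anonymity concerns a single excerpt. It holds against an observer with the whole key and unlimited
computation.

\subsection{Two design choices}\label{sec:design}

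One way to survive cropping is to index the key by position and search for the alignment. Call a scheme
\emph{self-locating} if $T$ can be recovered from $K$ and $Y_{w_0}$ with probability $1-o(1)$.

\begin{proposition}[The cost of self-location]\label{prop:locate}
A ladder achieved by self-locating schemes satisfies
\[
 \frac{a+\rho_0}{\omega_0}+\sum_{j=1}^J\frac{\rho_j}{\omega_j}\le\Delta .
\]
If $a>0$, and $\Delta<h$ or $\omega_J>\omega_0$, this is strictly stronger than \eqref{eq:ladder}.
\end{proposition}

For detection alone, a self-locating scheme pays $(\log n)/\Delta$ tokens where the optimal scheme pays
$(\log n)/h$.

The second choice concerns memory. Since $p$ is arbitrary in Theorem~\ref{thm:sampler}, the text may be a
concatenation of many responses, but the server must then remember them. In the \emph{stateless model}
there are $m$ texts, independent and identically distributed given $(K,S)$. Each has length $n$ and
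satisfies Assumption~\ref{asm:quality}. Here $n/L\to\infty$, $\log n=o(L)$, and $\log m=\mu L+o(L)$ with
$\mu>0$. The joint law of the texts must be within total variation $o(1)$ of $p_n^{\otimes m}$. Excerpts
are taken from one text.

\begin{theorem}[Stateless servers]\label{thm:stateless}
In the stateless model, Theorem~\ref{thm:ladder} holds with $\kappa=2\mu/h$.
\end{theorem}

\section{The framework applied}\label{sec:applied}

\paragraph{1. Context keys and position keys.} Some text watermarks derive their randomness from recent
tokens \citep{aaronson2023,kirchenbauer2023,dathathri2024}. Others derive it from the position
\citep{kuditipudi2024,li2026forensics}. Under cropping, a suitable context rule attains the whole region.
A position rule whose detector finds the true alignment is confined by Proposition~\ref{prop:locate}. This
comparison does not cover heavy editing.

\paragraph{2. The size of the trade-off.} Take $h=2.34$, the rate that \citet{li2026forensics} measure for
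Qwen2.5, and $\Delta=0.36h$, the budget used by \citet{li2026textgrain}. Take $n=10^6$, a false-positive
probability of $10^{-6}$, and $2^{32}$ users. Table~\ref{tab:numbers} evaluates \eqref{eq:intro}. At these
sizes the lower-order terms are not small, so the table shows only the shape of the law.

\begin{table}[ht]
\centering\small
\caption{First-order excerpt lengths, in tokens.}\label{tab:numbers}
\begin{tabular}{@{}lcc@{}}
\toprule
Requirement & Detection $w_0$ & Attribution $w_1$\\
\midrule
Detection only & 22 & --\\
Attribution only & -- & 32\\
Both, at one length & 49 & 49\\
Both, with detection at 25 tokens & 25 & 192\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\paragraph{Rates for multi-bit watermarks.} The closest work is \citet{li2026forensics}, from which we take
the ladder, the profile and the two quality constraints. \citet{he2026} relate false alarms, error,
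distortion and rate for stationary processes. \citet{gilani2026} and \citet{guo2026} compute capacities for
decoders without the model, with causal and with block access to the token laws. These rates are for
decoding the whole text. \citet{blanchet2026} study the different task of finding the marked tokens in a
mixed document.

\paragraph{Watermarks that survive cropping.} \citet{christ2024undetectable} detect from any substring of
large enough empirical entropy, using a high-entropy stretch of text as a seed. Our stateless context rule
follows their idea. \citet{zamir2024} adds a payload to undetectable marks. \citet{cohen2025} detect from
short texts and trace from longer ones, which is the qualitative form of our question. Pseudorandom codes
\citep{christ2024prc,christ2025puzzles} give undetectable marks that tolerate many errors.
Corollary~\ref{cor:robust}(a) gives a limit common to undetectable schemes in our regime.

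\paragraph{The ingredients of the sampler.} \citet{hu2024} and \citet{dathathri2024} keep the output law
exact by leaving repeated contexts unmarked. \citet{batorski2026} combine this with a race seeded by the
message and a certified text-only decoder. Theirs is the nearest construction to ours, with a fixed context
length and one token per race. That a race over a long block carries nearly all of its surprisal is the
principle of the Poisson matching lemma \citep{li2021poisson}. Shortest new strings come from Lempel--Ziv
parsing \citep{ziv1977}.

\paragraph{Coding for fragments, and privacy.} Torn-paper coding \citep{shomorony2021} also loses about
$\log n$ nats per fragment. There the loss pays for putting the fragments in order. Here it is forced by
imitating the source, even though no decoder is asked for a position. \citet{han2026} protect individuals
by making single texts hard to detect. Corollary~\ref{cor:anon} keeps detection and hides the identity.

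\section{Discussion}\label{sec:discussion}

\paragraph{Heavy editing (open).} Corollary~\ref{cor:robust}(b) shows that the region is stable under a
small edit rate. We have not determined the joint region at a given positive edit rate.

\paragraph{Offsets and images (open).} Proposition~\ref{prop:locate} is a converse only, and it concerns
recovery of the offset from the shortest excerpts. The exact region with offset recovery at an arbitrary
length is open. So is the region for rectangular crops of an image.

\paragraph{Limitations.} The region is asymptotic. Its converse needs stationarity, ergodicity and vanishing
error, and it places detection on the shortest excerpts. The key is an exponentially large random table;
replacing it by a pseudorandom function makes the guarantees computational. The sampler looks ahead by a
block, and decoder $j$ enumerates all values of $S_j$. We report no experiments.

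\section{Conclusion}

For distortion-free marks on stationary ergodic sources, cropping makes detection, attribution and
extraction draw on one budget. To first order, the information in an excerpt is described by nested convex
curves that vanish up to $(\log n)/h$ and have slope at most $\Delta$. Every such family that the secrets
are large enough to fill can be realized. The ladder inequality, the bound on total rise and the price of
anonymity all follow from this description.

\appendix
\section{Deferred proofs}\label{app:proofs}

\subsection{Constraints on the profile}\label{app:adm}

\begin{proof}[Proof of Proposition~\ref{prop:adm}]
\emph{Idea.} The random offset makes the text stationary even when the key is known. The budget then bounds
the slope at the far end, and the variety inside one natural text fixes the curves near the origin.

\emph{Step 1: convexity and order.} Let $\Xi$ be any variable such that $T$ is independent of $(X,\Xi)$.
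Given $\Xi$, the sequence $(X_{T+i})_{i\in\mathbb Z}$ is stationary. So $H(X_{T+w+1}\mid Y_w,\Xi)$ is
nonincreasing in $w$, that is,
\begin{equation}\label{eq:concave}
 w\mapsto H(Y_w\mid\Xi)\ \text{ is concave and vanishes at }0 .
\end{equation}
Hence each $G_j$ is convex with $G_j(0)=0$. The difference $G_j-G_{j-1}=I(S_j;Y_w\mid K,S_{<j})$ is
nonnegative and nondecreasing in $w$. For $w=\Theta(L)$ we have $\Pr[Y_w\in\Typ_w]\to1$, so
Fact~\ref{fact:list} gives $G_0(w)\ge-o(L)$. Thus the $g_j$ are convex, vanish at $0$, and satisfy
$0\le g_0\le\dots\le g_J$ and $0\le g_0'\le\dots\le g_J'$.

\emph{Step 2: the slope.} Given $T$, the string $Y_n$ is a known rotation of $X$. Therefore
\begin{equation}\label{eq:far}
 G_J(n)\le hn-H(X\mid K,S)\le\Delta n+o(n),
\end{equation}
where the second inequality uses $hn\le H(X)$ and the budget. For $w=O(L)$ we have
$|G_J(w)|=O(L)=o(n)$. By convexity,
\[
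 G_J(w+1)-G_J(w)\le\frac{G_J(n)-G_J(w)}{n-w}\le\Delta+o(1).
\]
So $g_J'\le\Delta$.

\emph{Step 3: the toll.} Let $0<\omega<\kappa$ and $w=\lfloor\omega L\rfloor$, so that
$|\Typ_w|\le ne^{-\Omega(L)}$. Let $F$ be the table recording how often each string of $\Typ_w$ occurs
cyclically in $X$. Then $H(F)\le|\Typ_w|\log(n+1)=o(n)$. By \eqref{eq:concave},
\[
 H(Y_w\mid F)\ge\frac wnH(Y_n\mid F)\ge\frac wnH(X\mid F)=\frac wn\big(H(X)-H(F)\big)\ge hw-o(L).
\]
Let $Y^\circ$ equal $Y_w$ if $Y_w\in\Typ_w$, and a dummy symbol otherwise. The law of $Y^\circ$ given $X$
depends only on $F$, so $I(X;Y^\circ\mid F)=0$. Hence
\[
 H(Y_w\mid F)-H(Y_w\mid X)=I(X;Y_w\mid F)\le H(Y_w\mid Y^\circ)\le\Pr[Y_w\notin\Typ_w]\,w\log q=o(L).
\]
Together these give
\begin{equation}\label{eq:empirical}
 H(Y_w\mid X)\ge hw-o(L).
\end{equation}
Finally $H(Y_w\mid K,S)\ge H(Y_w\mid K,S,X)=H(Y_w\mid X)$, so $g_J(\omega)\le0$. By Step 1 and continuity,
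all $g_j$ vanish on $[0,\kappa]$.
\end{proof}

\subsection{The sampler}

\begin{proof}[Proof of Theorem~\ref{thm:sampler}]
\emph{(i).} If $t<t'$, then $c_t$ occurs in $X_{1:t'-1}$ and $c_{t'}$ does not. So the contexts are
distinct, and no row $E(i,v,c,\cdot)$ of the key is read twice.

Condition on all coins and rows used before the block at $t$. The row read at $t$, if any, still consists
of independent $\Exp(1)$ variables. Let $W_t$ be the winning time of its race, or an independent $\Exp(1)$
variable if there is no race. By Fact~\ref{fact:race}, the choice $\Lambda_t$, the time $W_t$ and the block
are conditionally independent. The first two have fixed laws, and the block has law
$p(\cdot\mid X_{1:t})$. Multiplying over blocks shows that
\begin{equation}\label{eq:indep}
 X\sim p,\quad\text{and $X$, the $\Lambda_t$ and the $W_t$ are mutually independent.}
\end{equation}

Now let $\Lambda$ be the choice for the block containing a given token $X_t$. When no layer is chosen,
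$X_t$ is drawn from $p(\cdot\mid X_{<t})$ regardless of $K$ and $V$. With \eqref{eq:indep} this gives
\[
 H(X_t\mid X_{<t},K,V)\ge H(X_t\mid X_{<t},K,V,\Lambda)\ge(1-\theta)H(X_t\mid X_{<t}),
\]
which is the second claim.

\emph{(ii).} An $\Exp(1)$ variable $E$ has $\E E^{-(1-1/b)}=\Gamma(1/b)=b\,\Gamma(1+1/b)\le b$. Since
$|\mathcal C_u(y)|\le w$, each factor of the score has mean at most $1$. The sets $\mathcal C_u(y)$ are
disjoint for different $u$, by the argument that opens (i). So the factors are independent and
$\E Z_{i,v}(y)\le1$. The function $Z_{i,v}$ depends only on the entries $E(i,v,\cdot,\cdot)$, which the
sampler never reads if $v\ne v_i$.

\emph{(iii).} Write $y=X_{t+1:t+w}$ and $\tau=\log(n/\delta)$. Each product in the score has at most $w/b$
factors, each at least $1/2$. If $\imath<\tau$, the claim follows from $\log Z\ge-(w/b)\log2$. Otherwise
let $l\le w$ be the least index with $-\log p(X_{t+1:t+l}\mid X_{1:t})\ge\tau$. We exclude four events,
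each of probability at most $\delta$.

The first event is that $l$ exists and $X_{t+1:t+l}$ occurs in $X_{1:t+l-1}$. In that case there is a shift
$d\in\{1,\dots,t\}$ with $X_{t+u}=X_{t+u-d}$ for $1\le u\le l$. Given $X_{1:t}$ and $d$, this recursion
determines a single continuation, and hence a single value of $l$ and of $X_{t+1:t+l}$. That string has
conditional probability at most $e^{-\tau}$. Summing over $d$ gives at most $\delta$.

For the block beginning after position $t'$, let $s_{t'}$ be its surprisal given $X_{1:t'}$. The second
event is that $s_{t'}>B$ for some block meeting the excerpt. There are at most $w$ such blocks, and each
has this property with probability at most $q^be^{-B}=\delta/w$.

Fix $X$ outside these two events. Call the block at $t'$ \emph{usable} if $t+l\le t'\le t+w-b$. For a
usable block, $X_{t+1:t'}$ is a new suffix of $X_{1:t'}$, because an earlier occurrence would contain an
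earlier occurrence of $X_{t+1:t+l}$. So $c_{t'}$ lies inside the excerpt. It is new there as well, which
means $c_{t'}\in\mathcal C_{t'-t}(y)$.

The first $l-1$ tokens of the excerpt have total surprisal below $\tau$. Every other token of the excerpt
lies in a usable block, in the block containing position $t+l$, or in the block containing position $t+w$.
So the sum $U$ of $s_{t'}$ over usable blocks satisfies $U\ge\imath-\tau-2B$. As $U\ge0$,
\[
 U\ge(\imath-\log n)_+-\log\tfrac1\delta-2B .
\]
Let $\mathcal B$ be the set of usable blocks with $\Lambda_{t'}=i$, and let
$U_i=\sum_{\mathcal B}s_{t'}$. By \eqref{eq:indep} we may apply Hoeffding's inequality and Markov's
inequality given $X$. Outside two further events of probability at most $\delta$ each,
\[
 U_i\ge\theta_iU-B\sqrt{\tfrac wb\log\tfrac1\delta},\qquad \prod_{\mathcal B}W_{t'}\le\frac1\delta .
\]

In the score keep only the phase $\phi\equiv-t\pmod b$. For a block in $\mathcal B$ keep only the term
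$c=c_{t'}$, whose table entry is $W_{t'}e^{-s_{t'}}$. Bound every other factor below by $1/(2wb)$. This gives
\[
 \log Z_{i,v_i}(y)\ge-\log b-\tfrac wb\log(2wb)+\big(1-\tfrac1b\big)\big(U_i-\log\tfrac1\delta\big).
\]
Since $U_i/b\le(w/b)(B/b)$, the bounds on $U_i$ and $U$ give the claim.
\end{proof}

From now on $b=\lceil L^{1/3}\rceil$ and $\delta=1/L$.

\begin{lemma}[Scores on ergodic sources]\label{lem:score}
Let $p$ be stationary ergodic and $w=\omega L+o(L)$ with $\omega>0$. With probability $1-o(1)$, uniformly
over embedded labels and offsets $0\le t\le n-w$,
\[
 \log Z_{i,v_i}(X_{t+1:t+w})\ge\theta_ih(\omega-\kappa)_+L-o(L).
\]
\end{lemma}

\begin{proof}
Extend the source to a two-sided stationary process, and let
$\imath^\infty=-\log p(X_{t+1:t+w}\mid X_{-\infty:t})$. This is a sum of $w$ consecutive terms of a
stationary ergodic sequence of mean $h$, and its law does not depend on $t$. By the ergodic theorem,
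$\imath^\infty\ge hw-o(w)$ with probability $1-o(1)$. The variable $e^{\imath^\infty-\imath}$ is a
likelihood ratio given $X_{-\infty:t}$, so it has mean at most $1$. Hence
$\imath\ge\imath^\infty-\log w$ with probability at least $1-1/w$. Now apply
Theorem~\ref{thm:sampler}(iii), with $\xi=o(L)$ and $\log n=h\kappa L+o(L)$.
\end{proof}

\subsection{The ladder inequality}

\begin{proof}[Proof of Theorem~\ref{thm:ladder}]
\emph{(a).} Pass to a subsequence with limit curves $g_0,\dots,g_J$. They are admissible by
Proposition~\ref{prop:adm}. Let $A$ be the set of strings in $\Typ_{w_0}$ that the detector accepts under
$K$. Then $\Pr[Y_{w_0}\in A]\to1$, and
\[
 e^{-hw_0-o(L)}\,\E|A|\le\E\,p_{w_0}(A)\le e^{-r_0}.
\]
By Fact~\ref{fact:list}, $H(Y_{w_0}\mid K)\le hw_0-r_0+o(L)$. For $j\ge1$, the same fact with a list of size
one gives $H(S_j\mid K,Y_{w_j})=o(L)$, whereas $H(S_j\mid K,S_{<j})=r_j$. Hence
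\begin{equation}\label{eq:rungs}
 g_0(\omega_0)\ge\rho_0,\qquad g_j(\omega_j)=g_{j-1}(\omega_j)+\rho_j\quad(1\le j\le J).
\end{equation}
If rung $0$ is omitted, the first inequality is just $g_0\ge0$. The curves vanish on $[0,\kappa]$, so
\eqref{eq:rungs} forces $\omega_0>\kappa$.

For $\omega>\kappa$ put $\sigma_j(\omega)=g_j(\omega)/(\omega-\kappa)$. By admissibility $\sigma_j$ is
nondecreasing and at most $\Delta$. By \eqref{eq:rungs}, $\sigma_0(\omega_0)\ge\rho_0/(\omega_0-\kappa)$, and
\[
 \sigma_j(\omega_j)=\sigma_{j-1}(\omega_j)+\frac{\rho_j}{\omega_j-\kappa}
 \ge\sigma_{j-1}(\omega_{j-1})+\frac{\rho_j}{\omega_j-\kappa}.
\]
Summing over $j$ and using $\sigma_J(\omega_J)\le\Delta$ proves \eqref{eq:ladder}.

\emph{(b).} Choose $\theta_0,\dots,\theta_J$ with $\theta_jh(\omega_j-\kappa)>\rho_j$ and
$\theta<\Delta/h$. Use Definition~\ref{def:sampler} with a single label in layer $0$, whose score we write
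$Z_0$, and with label $S_j$ in layer $j$. By Theorem~\ref{thm:sampler}(i), $X\sim p_n$ for each $S$, and
$I(K,S;X)\le\theta H(X)\le\Delta n+o(n)$.

The detector accepts $y$ if $Z_0(y)\ge e^{r_0}$. Decoder $j$ returns $v$ if $v$ is the only label with
$Z_{j,v}(y)\ge Le^{r_j}$. By Lemma~\ref{lem:score}, the embedded labels pass these thresholds with
probability $1-o(1)$, uniformly in the offset. By Theorem~\ref{thm:sampler}(ii) and Markov's inequality, a
fixed string is accepted with probability at most $e^{-r_0}$. Likewise each wrong label passes with
probability at most $e^{-r_j}/L$, so some wrong label passes with probability at most $1/L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
\emph{(a).} The converse used $X\sim p_n$ only through three consequences. Each follows from the
expectation of a statistic with values in $[0,1]$ that the allowed tests can compute, and such an
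expectation changes by $o(1)$.
\begin{itemize}[leftmargin=1.6em]
\item $\Pr[Y_w\in\Typ_w]\to1$. The statistic is the fraction of length-$w$ windows of $X$ that are typical.
\item Inequality \eqref{eq:empirical}. The statistic is the entropy of the empirical law of these windows,
divided by $w\log q$. Its mean is $H(Y_w\mid X)/(w\log q)$.
\item The second inequality of \eqref{eq:far}. It is trivial for $\Delta=h$. In general
$H(X\mid K,S)=\E[-\log p_n(X)]-\E\KL(P_{X\mid K,S}\|p_n)$. For each $\eps>0$ the indicator of
$-\log p_n(X)\ge(h-\eps)n$ has mean $1-o(1)$, so the first term is at least $hn-o(n)$.
\end{itemize}

\emph{(b).} There is $\eta(\eps)=O(\eps\log(1/\eps))$ such that, for large $L$, at most
$D=e^{\eta(\eps)L}$ strings lie within edit distance $2\eps L$ of any string of length at most
$\max_jw_j$. Choose $\eps$ so that $\theta_jh(\omega_j-\kappa)>\rho_j+\eta(\eps)$ for all $j$. At rung $j$,
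replace each score by its maximum over the length-$w_j$ strings within distance $\eps L$ of the received
string, and multiply the threshold by $D$.

For a fixed received string there are at most $D$ candidates, so the false-positive bound is kept. The true
excerpt is a candidate, so the embedded labels still pass. Whatever the adversary does, all candidates lie
within distance $2\eps L$ of the true excerpt. That ball has at most $D$ elements and is independent of the
score function of any wrong label. A union bound again limits the probability that a wrong label passes to
$1/L$.
\end{proof}

\subsection{Which profiles exist}

Consider Definition~\ref{def:sampler} with a fixed number of layers and $\theta>0$. Let the label $V_i$
consist of one segment of each secret and a \emph{mask} $R_i$ of private uniform bits, drawn once for the
whole text. Segments and masks may be empty, and segments used by different layers are disjoint. Suppose
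that $H(V_i\mid S_{\le j})=\gamma_{ij}L+o(L)$.

\begin{lemma}[Curves of a layered scheme]\label{lem:layers}
This scheme has limit curves $g_j(\omega)=\sum_i\big(\theta_ih(\omega-\kappa)_+-\gamma_{ij}\big)_+$.
\end{lemma}

\begin{proof}
Fix $j$ and $\omega>0$. Put $w=\lfloor\omega L\rfloor$ and $\alpha_i=\theta_ih(\omega-\kappa)_+$. By
Lemma~\ref{lem:score} there is $\zeta=o(L)$ such that, with probability $1-o(1)$,
$\log Z_{i,V_i}(Y_w)\ge\alpha_iL-\zeta$ for all $i$. Let $\mathcal V_i$ be the set of labels consistent with
$S_{\le j}$. It has $e^{\gamma_{ij}L+o(L)}$ elements.

\emph{Lower bound.} Define
\[
 \Psi(y)=\prod_{i:\,\alpha_i>\gamma_{ij}}\ \frac1{|\mathcal V_i|}\sum_{v\in\mathcal V_i}Z_{i,v}(y).
\]
This function is determined by $(K,S_{\le j})$. Different layers use independent parts of the key, so
$\E\Psi(y)\le1$ for each $y$. There is a threshold $\lambda=\sum_i(\alpha_i-\gamma_{ij})_+L-o(L)$ with
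$\Pr[\Psi(Y_w)\ge e^\lambda]\to1$. The set $\{y\in\Typ_w:\Psi(y)\ge e^\lambda\}$ has expected size at most
$e^{hw-\lambda+o(L)}$. Fact~\ref{fact:list} gives $G_j(w)\ge\lambda-o(L)$.

\emph{Upper bound.} The list $\{v\in\mathcal V_i:\log Z_{i,v}(Y_w)\ge\alpha_iL-\zeta\}$ contains $V_i$ with
probability $1-o(1)$. By Theorem~\ref{thm:sampler}(ii) its expected size is at most
$1+e^{(\gamma_{ij}-\alpha_i)L+o(L)}$. So
$H(V_i\mid K,S_{\le j},Y_w)\le(\gamma_{ij}-\alpha_i)_+L+o(L)$. The $V_i$ are independent given
$(K,S_{\le j})$ and are functions of $(S,R)$. Hence
\[
 I(S,R;Y_w\mid K,S_{\le j})\ge\sum_i\min(\alpha_i,\gamma_{ij})L-o(L).
\]
Now regard $(S,R)$ as the secret. By Theorem~\ref{thm:sampler}(i) the scheme then has budget $\theta h$,
so Proposition~\ref{prop:adm} gives
\[
 hw-H(Y_w\mid K,S,R)\le\theta h(\omega-\kappa)_+L+o(L)=\sum_i\alpha_iL+o(L).
\]
The left side of the second display minus the left side of the first is $G_j(w)$. Therefore
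$G_j(w)\le\sum_i(\alpha_i-\gamma_{ij})_+L+o(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profiles}]
Necessity follows from Proposition~\ref{prop:adm} and $I(S_j;Y_w\mid K,S_{<j})\le r_j$.

For sufficiency fix $\bar\omega>\kappa$ and an integer $M$. For $s\in(0,\Delta)$ let $t_j(s)$ be the length
of the interval $\{\omega\in(\kappa,\bar\omega):g_j'(\omega)\le s\}$. Each $t_j$ is nondecreasing, and
$t_0\ge\dots\ge t_J\ge0$. By Fubini's theorem,
\begin{equation}\label{eq:cake}
 g_j(\omega)=\int_0^\Delta\big(\omega-\kappa-t_j(s)\big)_+\,ds\qquad(0\le\omega\le\bar\omega).
\end{equation}
Split $(0,\Delta)$ into $M$ equal intervals $I_1,\dots,I_M$. Set $\theta_i=\Delta/(Mh)$ and
$\gamma_{ij}=\int_{I_i}t_j$. Up to $o(L)$, give layer $i$ a segment of $(\gamma_{i,j-1}-\gamma_{ij})L$ nats
of $S_j$ and a mask of $\gamma_{iJ}L$ nats. The secrets are long enough, because \eqref{eq:cake} at
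$\bar\omega$ gives
\[
 \sum_i(\gamma_{i,j-1}-\gamma_{ij})=g_j(\bar\omega)-g_{j-1}(\bar\omega)\le\rho_j .
\]
By Lemma~\ref{lem:layers} this scheme has limit curves
$\sum_i\big(\int_{I_i}(\omega-\kappa-t_j(s))\,ds\big)_+$. Since $t_j$ is monotone, the integrand changes
sign in at most one $I_i$. So these curves are within $\Delta\bar\omega/M$ of \eqref{eq:cake} on
$[0,\bar\omega]$.

Let $\bar\omega$ and $M/\bar\omega$ tend to infinity sufficiently slowly with $L$. The resulting diagonal
sequence has limit curves $g_0,\dots,g_J$. Each of its schemes is distortion-free and has
$I(K,S;X)\le(\Delta/h)H(X)=\Delta n+o(n)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rise}]
Extend $g_0'$ and $g_1'$ by zero to the negative axis. Both are nondecreasing, and $\nu=g_1'-g_0'$. So the
total rise of $\nu$ is at most $\sup g_1'\le\Delta$, and its total fall up to $\omega$ is at most
$g_0'(\omega)$. Both derivatives vanish on $[0,\kappa)$.

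Conversely, let $g_1'(\omega)$ and $g_0'(\omega)$ be the total rise and total fall of $\nu$ up to $\omega$,
and integrate from $0$. Their difference is $\nu\ge0$, so the curves are admissible, and
$g_1-g_0\le\int\nu\le\rho_1$. Apply Theorem~\ref{thm:profiles}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anon}]
Anonymity gives $g_1(\omega_*)=g_0(\omega_*)$. With \eqref{eq:rungs},
\[
 \Delta\ge\frac{g_1(\omega_1)-g_1(\omega_*)}{\omega_1-\omega_*}
 =\frac{g_0(\omega_1)-g_0(\omega_*)}{\omega_1-\omega_*}+\frac{\rho_1}{\omega_1-\omega_*}.
\]
The slope of a chord of a convex function is nondecreasing in both endpoints. As $\omega_*\ge\kappa$ and
$\omega_1\ge\omega_0$, the first term on the right is at least
$g_0(\omega_0)/(\omega_0-\kappa)\ge\rho_0/(\omega_0-\kappa)$.

For sufficiency choose weights with $\theta_0h(\omega_0-\kappa)>\rho_0$,
$\theta_1h(\omega_1-\omega_*)>\rho_1$ and $\theta<\Delta/h$. Layer $0$ has a single label. Layer $1$ has
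label $(S_1,R)$, with a mask of $\theta_1h(\omega_*-\kappa)L+o(L)$ nats. Since
$\rho_1+\theta_1h(\omega_*-\kappa)<\theta_1h(\omega_1-\kappa)$, the decoder of
Theorem~\ref{thm:ladder}(b) recovers this whole label at length $w_1$. Detection is unchanged.
Lemma~\ref{lem:layers} gives $g_1(\omega_*)=g_0(\omega_*)$.
\end{proof}

\subsection{Two design choices}

\begin{proof}[Proof of Proposition~\ref{prop:locate}]
Let $\widetilde G_j(w)=hw-H(Y_w\mid K,T,S_{\le j})$. Given $(K,S_{\le j})$, the pairs
$(X_{T+i},\,T+i\bmod n)$ form a stationary sequence, and each second coordinate determines $T$. So
$\widetilde G_j$ is convex by the argument for \eqref{eq:concave}. It vanishes at $0$, hence
$\widetilde G_j(w)/w$ is nondecreasing. Also
$\widetilde G_J(n)=hn-H(X\mid K,S)\le\Delta n+o(n)$, so $\widetilde G_J(w_J)/w_J\le\Delta+o(1)$.

Apply Fact~\ref{fact:list} to $T$ and to each $S_j$, and use the bound on $G_0(w_0)$ from the proof of
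Theorem~\ref{thm:ladder}(a). This gives
\[
 \widetilde G_0(w_0)=G_0(w_0)+I(T;Y_{w_0}\mid K)\ge r_0+\log n-o(L),\qquad
 \widetilde G_j(w_j)\ge\widetilde G_{j-1}(w_j)+r_j-o(L).
\]
The summation in that proof, with chords taken from the origin, now gives the stated inequality.

For the comparison, note that the inequality forces $\omega_0>\kappa$ and implies
\[
 \sum_{j=0}^J\frac{\rho_j}{\omega_j-\kappa}\le\frac{\omega_0}{\omega_0-\kappa}\sum_{j=0}^J\frac{\rho_j}{\omega_j}
 \le\frac{\Delta\omega_0-h\kappa}{\omega_0-\kappa}\le\Delta .
\]
When $\kappa>0$, the first step is strict if $\omega_J>\omega_0$, and the last is strict if $\Delta<h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stateless}]
\emph{Idea.} Independent texts cannot avoid one another. By the birthday bound, their excerpts must be
spread over about $m^2$ strings even when the key is known.

\emph{Converse.} Steps 1 and 2 of Appendix~\ref{app:adm} apply to a single text. It remains to show
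$g_J(2\mu/h)\le0$. Convexity then makes all curves vanish on $[0,2\mu/h]$, and the proof of
Theorem~\ref{thm:ladder}(a) applies.

Fix $\eps\in(0,\mu)$ and let $w=\lceil(2\mu+2\eps)L/h\rceil$. Take one excerpt of length $w$ from each text,
at independent offsets. Let $\pi$ be the law of one excerpt, and
$\mathcal U=\{y:\pi(y)\le e^{-(2\mu+\eps)L}\}$. The complement of $\mathcal U$ has at most
$e^{(2\mu+\eps)L}$ elements. By Fact~\ref{fact:smb} it has $p_w$-mass $o(1)$, and hence $\pi$-mass $o(1)$.
For independent natural texts, two of the excerpts coincide at a string of $\mathcal U$ with probability at
most $m^2e^{-(2\mu+\eps)L}=o(1)$. By the total variation hypothesis, this probability is $o(1)$ for the
scheme too.

Given $(K,S)$, the excerpts are independent with a common law $Q$. The set
$A=\{y\in\mathcal U:Q(y)\ge e^{-(2\mu-\eps)L}\}$ has at most $e^{(2\mu-\eps)L}=o(m^2)$ elements. Suppose
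$Q(A)\ge\eta$ for a constant $\eta>0$. Then at least $\eta m/2$ excerpts fall in $A$ with probability
$1-o(1)$. Any $d$ independent samples from one law on $A$ are all distinct with probability at most
$\exp(-d(d-1)/(2|A|))$. So a coincidence occurs with conditional probability $1-o(1)$.

It follows that $Q(A)\to0$ in probability. Thus $Q(Y_w)<e^{-(2\mu-\eps)L}$ with probability $1-o(1)$, and
\[
 H(Y_w\mid K,S)=\E[-\log Q(Y_w)]\ge(2\mu-\eps)L-o(L).
\]
Hence $g_J((2\mu+2\eps)/h)\le3\eps$. Let $\eps\to0$.

\emph{Achievability.} Put $\tau=\log(m^2n^2L)=2\mu L+o(L)$. Change the context rule of
Definition~\ref{def:sampler}: let $c_t$ be the shortest suffix of the current text that is new and has
surprisal at least $\tau$ given the tokens before it. If there is none, ignore $\Lambda_t$ and sample the
block privately.

Contexts within a text are still distinct, so parts (i) and (ii) of Theorem~\ref{thm:sampler} hold for each
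text with the same proofs. The proof of (iii) holds with the new value of $\tau$, which is at least
$\log(n/\delta)$. Indeed, for a usable block the suffix $X_{t+1:t'}$ meets both conditions of the rule. So
(iii) holds with $\log(m^2n^2)$ in place of $\log n$. Lemma~\ref{lem:score} and the proof of
Theorem~\ref{thm:ladder}(b) then hold with $\kappa=2\mu/h$.

It remains to bound the total variation. Compare the scheme with the experiment in which each text has its
own independent key, so that the texts have law $p_n^{\otimes m}$. Sampling rows of the key when they are
first read couples the two experiments until two texts share a context. In the second experiment consider
an ordered pair of texts, and condition on the first. It has at most $n$ contexts. Fix one of them and a
starting position in the second text. The probability that this string appears there and has conditional
surprisal at least $\tau$ is at most $e^{-\tau}$. So two texts share a context with probability at most
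$m^2n^2e^{-\tau}=1/L$.
\end{proof}

\end{document}
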